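# Local Minimizers and Stationary Points of Nonconvex Variational Problems *via* Separation of Phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coercive vector-valued problems of the calculus of variations are studied without quasiconvexity, so that minimizers need not exist. Suppose that the integrand is the minimum of finitely many quasiconvex functions, and that the points where two of them meet are uniformly unstable. We prove that weak local minimizers then exist for all boundary data and loads, with energy arbitrarily close to the infimum. This covers geometrically linear multiwell energies, except for at most one value of each difference of well depths. A version is proved for a class of frame-indifferent energies with arbitrary wells of equal determinant and with the constraint $\det\nabla u>0$. We also show that, after a Baire-generic $C^1$ perturbation of any $C^1$ integrand $f(\nabla u)$ of standard growth, the Euler–Lagrange system is solvable for all domains, boundary data and loads simultaneously. Examples show that the main assumptions cannot be omitted.

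**Mathematics Subject Classification.** 49J10, 49J52, 49K10, 74N15.

**Keywords.** Nonsmooth analysis, calculus of variations, codifferentiable function, local minimizer, multiwell energy.

## 1. Introduction

Dolgopolik [10, 11] obtained optimality conditions for multidimensional variational problems with codifferentiable integrands, such as the sum of a maximum and a minimum of smooth functions. These conditions detect concave kinks, and so they reject functions that pass Clarke's test. But a concave kink in the gradient variable destroys quasiconvexity. Minimizing sequences may then oscillate, and the infimum may be unattained. This raises the question whether *any* function satisfies the conditions.

The question also belongs to the theory of solid phase transitions, where the energy is often a minimum of the energies of several phases [5, 17]. Ball [3] has asked for general methods of finding local minimizers and other equilibria in elasticity. Several partial answers are known.

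- In one dimension, phase mixtures that are weak local minimizers are classical [4, 13, 14].
- In higher dimensions, convex integration gives global minimizers for special boundary data [9, 20], and solutions of equations with a suitable algebraic structure [18, 21].
- Ball and James [6] proved the metastability of a parent phase that is incompatible with the product phase.
- Perturbation methods [7, 15] give minimizers after a change of the functional that is chosen for the problem at hand.

To our knowledge, the existence of equilibria for arbitrary data was not known for the vectorial multiwell energies treated below.

Our main result, Theorem 3.3, provides such equilibria when the integrand is a minimum of quasiconvex "phases" that satisfy a separation condition. The family of phases may be finite or indexed by a Cantor set. In the finite case the equilibria are weak local minimizers, with a radius that does not shrink as their energy approaches the infimum.

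Section 4 verifies the condition for phases that cross transversally, provided that they are quadratic or that one of them prevails at infinity. Section 5 treats a class of finite-strain energies for martensite, in every dimension $d\ge2$ and with any number of variants. Section 6 proves the generic solvability of the Euler–Lagrange system. Section 7 gives counterexamples.

The proof has two known ingredients. One is Ekeland's principle [12], applied to the field of phase labels. The metric, which measures the set where two fields differ, is also Ekeland's, and the resulting inequality is the stability condition of rate-independent models [19]. The other ingredient is the necessity of quasiconvexity at a minimizer. The new observation is that the second ingredient keeps the gradient away from all points where the label can change. Consequently the error term in Ekeland's principle vanishes under small variations.

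## 2. The problem and its stationary points

In this section we fix the setting. Let $\Omega\subset\mathbb R^d$ be a bounded open set, $m,d\ge1$, $1<p<\infty$ and $\mathbb M=\mathbb R^{m\times d}$. The Euclidean norm is denoted by $|\cdot|$ and the Lebesgue measure by $\mu$. Consider the problem

$$\mathcal I(u)=\int_\Omega g(x,u,\nabla u)\,dx+\mathcal L(u)\to\inf,\qquad u\in\mathcal A .$$

All integrands are bounded below by a constant, which we take to be zero in the proofs.

**Definition 2.1.** The data $(\mathcal A,\mathcal L)$ are *admissible* if

1. $\mathcal A$ is a closed affine subspace of $W^{1,p}(\Omega,\mathbb R^m)$ with $\mathcal A+W_0^{1,p}(\Omega,\mathbb R^m)=\mathcal A$;
2. $\mathcal L\colon\mathcal A\to\mathbb R$ is sequentially weakly continuous;
3. $\mathcal I\not\equiv+\infty$, and the sublevel sets of $\mathcal I$ in $\mathcal A$ are bounded.

Dirichlet and mixed boundary conditions with dead loads are the main examples. Admissibility implies $\inf_{\mathcal A}\mathcal I>-\infty$, since $\mathcal L$ is bounded on bounded sets.

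**Definition 2.2.** A function $u\in\mathcal A$ is a *weak local minimizer of radius $\delta>0$* if $\mathcal I(u)\le\mathcal I(w)$ for all $w\in\mathcal A$ with $|w-u|+|\nabla w-\nabla u|\le\delta$ a.e. It is *stationary* if

$$\liminf_{t\downarrow0}\frac{\mathcal I(u+th)-\mathcal I(u)}t\ge0\qquad\forall h\in\mathcal A-u .$$

**Remark 2.3.** Let $\mathcal L=0$, let $\mathcal A$ be a Dirichlet class, and let $\Omega$ and $g$ satisfy the assumptions of [10, Thm. 5.1]. The proofs of [10, Thms. 2.8 and 6.1] use minimality only through stationarity. Thus every stationary point satisfies the codifferential Euler–Lagrange inclusion of [10, Thm. 6.1].

Except in Lemma 3.4 and Section 5, $g$ is a Carathéodory function such that

$$g(x,u,\xi)\le\beta(x)+C(|u|^p+|\xi|^p),\qquad\beta\in L_1(\Omega).\tag{2.1}$$

Put $Y=(0,1)^d$ and, for $0<r\le\infty$,

$$Q_rg(x,u,\xi)=\inf\Big\{\int_Yg(x,u,\xi+\nabla\varphi(y))\,dy\ \Big|\ \varphi\in C_0^\infty(Y,\mathbb R^m),\ \|\nabla\varphi\|_\infty<r\Big\}.$$

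Then $Qg=Q_\infty g$ is the quasiconvex envelope of $g$ in $\xi$, and $Qg\le Q_rg\le g$. The usual construction of a simple laminate [8] gives

$$2Q_rg(x,u,\xi)\le g(x,u,\xi+H)+g(x,u,\xi-H)\qquad\text{if }\operatorname{rank}H\le1,\ |H|<r.\tag{2.2}$$

## 3. Integrands with separated phases

In this section we prove the main theorem. A *label space* is a product $\Lambda=\prod_k\Lambda_k$ of finite sets, with the product topology. The index $k$ either takes the single value $1$ (the *finite case*) or runs over $\mathbb N$. The coordinates of $\alpha\in\Lambda$ are denoted by $\alpha_k$.

**Definition 3.1.** A *phase decomposition* of $g$ is a representation $g=\min_{\alpha\in\Lambda}g_\alpha$, where $g_\alpha$ may take the value $+\infty$, such that

1. $g_\alpha(x,u,\xi)$ is jointly Lebesgue–Borel measurable, and lower semicontinuous in $(\alpha,u,\xi)$;
2. each $g_\alpha(x,u,\cdot)$ is a supremum of quasiconvex functions $\phi\colon\mathbb M\to\mathbb R$ with $|\phi(\xi)|\le C_\phi(1+|\xi|^p)$.

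A label $\alpha$ is *active* at a point if $g_\alpha=g$ at that point.

Condition 2 holds for quasiconvex functions of growth $p$ and for lower semicontinuous convex functions. If $m=d\le p$, it also holds for lower semicontinuous convex functions of $(\xi,\det\xi)$.

For $v\in\mathcal A$ we denote by $\chi_v\colon\Omega\to\Lambda$ any measurable map such that $\chi_v(x)$ is active at $(x,v(x),\nabla v(x))$ a.e. Such a map exists by [22, Thm. 14.37].

**Definition 3.2.** A phase decomposition has *property $S(k,r)$* if there is $\delta>0$ such that the following holds for a.e. $x$ and all $\alpha,u,\xi$. Whenever

$$g_\alpha(x,u,\xi)\le Q_rg(x,u,\xi)+\delta,\tag{3.1}$$

every label $\alpha'$ that is active at a point $(x,u',\xi')$ with $|u'-u|+|\xi'-\xi|\le\delta$ satisfies $\alpha'_k=\alpha_k$.

The decomposition is *separated* if it has property $S(1,\infty)$, and property $S(k,r)$ for all $k\ge2$ and $r>0$.

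In the finite case only $S(1,\infty)$ is required. It says that a phase which is almost stable at a point is the only active phase near that point. The number $\delta$ can always be decreased.

A *gauge* is a nondecreasing function $\omega\colon[0,\infty)\to[0,\infty)$ that vanishes exactly at zero. It may tend to zero arbitrarily fast.

**Theorem 3.3.** *Let $g$ be a Carathéodory function that satisfies (2.1) and has a separated phase decomposition. Let the data be admissible, and let $\omega$ be a gauge. Then for every $v\in\mathcal A$ there is a stationary point $u\in\mathcal A$ such that $\mathcal I(u)\le\mathcal I(v)$ and*

$$\mathcal I(u)\le\mathcal I(w)+\int_\Omega\omega\big(|w-u|+|\nabla w-\nabla u|\big)\,dx\qquad\forall w\in\mathcal A.\tag{3.2}$$

*These points can be chosen so that the following assertions hold.*

*(a) In the finite case, $u$ is a weak local minimizer of radius $\delta$, where $\delta$ is the constant in $S(1,\infty)$.*

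*(b) If $v_n$ is a minimizing sequence and $u_n$ are the corresponding points, then $\mu\{(\chi_{u_n})_k\ne(\chi_{v_n})_k\}\to0$ for every $k$.*

The proof begins with a lemma that uses neither separation nor (2.1). For measurable $\chi\colon\Omega\to\Lambda$ put

$$\mathcal J(w,\chi)=\int_\Omega g_{\chi(x)}(x,w,\nabla w)\,dx+\mathcal L(w).$$

Then $\mathcal J(w,\chi)\ge\mathcal I(w)=\mathcal J(w,\chi_w)$. Given a summable sequence of numbers $\varepsilon_k>0$, define

$$\rho(\alpha,\alpha')=\sum_{k\colon\alpha_k\ne\alpha_k'}\varepsilon_k,\qquad D(\chi,\chi')=\int_\Omega\rho(\chi,\chi')\,dx.$$

The metric $\rho$ induces the topology of the compact space $\Lambda$. Hence $D$ is a complete metric on the set of classes of measurable maps $\Omega\to\Lambda$.

**Lemma 3.4.** *Let $g$ have a phase decomposition, let the data be admissible, and let $\mathcal I(v)<\infty$. Then there are $u\in\mathcal A$ and a measurable $\chi\colon\Omega\to\Lambda$ such that*

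$$\mathcal J(u,\chi)+D(\chi,\chi_v)\le\mathcal I(v),\tag{3.3}$$

$$\mathcal J(u,\chi)\le\mathcal J(w,\chi')+D(\chi,\chi')\qquad\text{for all }w\in\mathcal A\text{ and all measurable }\chi'.\tag{3.4}$$

*Proof.* We first show that $\mathcal J$ is lower semicontinuous. Let $w_n\rightharpoonup w$ in $\mathcal A$ and $D(\chi_n,\chi)\to0$. Pass to a subsequence that realizes $\liminf\mathcal J(w_n,\chi_n)$, along which $w_n\to w$ and $\chi_n\to\chi$ a.e., and along which $\nabla w_n$ generates a Young measure $(\nu_x)$. The lower semicontinuity theorem for nonnegative normal integrands [1] gives

$$\liminf_n\int_\Omega g_{\chi_n}(x,w_n,\nabla w_n)\,dx\ge\int_\Omega\int_{\mathbb M}g_{\chi(x)}(x,w(x),\xi)\,d\nu_x(\xi)\,dx.$$

By [16], for all $x$ outside one null set we have $\int\phi\,d\nu_x\ge\phi(\nabla w(x))$ for every nonnegative quasiconvex $\phi$ of growth $p$. Apply this to the positive parts of the functions in condition 2 of Definition 3.1 and take the supremum. It follows that $\liminf\mathcal J(w_n,\chi_n)\ge\mathcal J(w,\chi)$.

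Put $\mathcal E(\chi)=\inf_{w\in\mathcal A}\mathcal J(w,\chi)$. Since $\mathcal J\ge\mathcal I$ and the sublevel sets of $\mathcal I$ are bounded, this infimum is attained whenever it is finite. For the same reason $\mathcal E$ is lower semicontinuous and bounded below.

Ekeland's principle gives $\chi$ such that $\mathcal E(\chi)+D(\chi,\chi_v)\le\mathcal E(\chi_v)\le\mathcal I(v)$ and $\mathcal E(\chi)\le\mathcal E(\chi')+D(\chi,\chi')$ for all $\chi'$. Take for $u$ a minimizer of $\mathcal J(\cdot,\chi)$. □

*Proof of Theorem 3.3.* We may assume that $\omega(t)\le\min\{t,t^2\}$. Put $\delta_0=\infty$. Inductively, let $\delta_k\le\delta_{k-1}$ be a constant for property $S(k,\delta_{k-1})$, and put $\varepsilon_k=2^{-k}\min\{\delta_k,\omega(\delta_k)\}$. Then

$$\sum_{l\ge k}\varepsilon_l\le\min\{\delta_k,\omega(\delta_k)\}.\tag{3.5}$$

Let $(u,\chi)$ be given by Lemma 3.4. We prove the following assertion by induction on $k$.

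$(P_k)$ *For a.e. $x$, every label that is active at a point $(x,u',\xi')$ with $|u'-u(x)|+|\xi'-\nabla u(x)|\le\delta_k$ has the same first $k$ coordinates as $\chi(x)$.*

Assertion $(P_0)$ is empty. Suppose that $(P_{k-1})$ holds. Take $\varphi\in C_0^\infty(Y,\mathbb R^m)$ with $\|\nabla\varphi\|_\infty<\delta_{k-1}$, and extend it periodically. For a dyadic cube $B\subset\Omega$ and large $n$, define

$$w_n(x)=u(x)+2^{-n}\varphi(2^nx)\ \text{ on }B,\qquad w_n=u\ \text{ off }B.$$

Then $w_n\in\mathcal A$ and $w_n\rightharpoonup u$. Let $\chi_n$ equal $\chi_{w_n}$ on $B$ and $\chi$ off $B$. For large $n$, assertion $(P_{k-1})$ and (3.5) give $\rho(\chi,\chi_n)\le\delta_k$ a.e. Hence (3.4) yields

$$\int_Bg_\chi(x,u,\nabla u)\,dx\le\int_Bg(x,w_n,\nabla w_n)\,dx+\delta_k\mu(B)+\mathcal L(w_n)-\mathcal L(u).$$

By (2.1), the integrands on the right have a common integrable majorant. Periodic averaging therefore gives

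$$\int_Bg_\chi(x,u,\nabla u)\,dx\le\int_B\Big(\int_Yg(x,u(x),\nabla u(x)+\nabla\varphi(y))\,dy+\delta_k\Big)dx.$$

Now shrink $B$ to a Lebesgue point, and let $\varphi$ run through a countable $C^1$-dense family. We obtain

$$g_{\chi(x)}(x,u(x),\nabla u(x))\le Q_{\delta_{k-1}}g(x,u(x),\nabla u(x))+\delta_k\quad\text{a.e.}$$

This is (3.1). Property $S(k,\delta_{k-1})$ and $(P_{k-1})$ now imply $(P_k)$.

In particular, for a.e. $x$ the label $\chi(x)$ is the only one active at $(x,u(x),\nabla u(x))$. Thus $\chi=\chi_u$ and $\mathcal J(u,\chi)=\mathcal I(u)$. Inequality (3.3) gives $\mathcal I(u)\le\mathcal I(v)$ and $D(\chi_u,\chi_v)\le\mathcal I(v)-\inf\mathcal I$, which proves (b).

For $w\in\mathcal A$, inequality (3.4) gives

$$\mathcal I(u)\le\mathcal I(w)+\int_\Omega\rho(\chi,\chi_w)\,dx.$$

Put $\tau=|w-u|+|\nabla w-\nabla u|$. Suppose that $\chi_w(x)\ne\chi(x)$, and let $k$ be the first coordinate in which they differ. Then $\tau(x)>\delta_k$ by $(P_k)$. In the finite case this proves (a). In general, (3.5) gives $\rho(\chi(x),\chi_w(x))\le\omega(\delta_k)\le\omega(\tau(x))$, which proves (3.2).

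Finally, $t^{-1}\int_\Omega\omega(t|h|+t|\nabla h|)\,dx\to0$ as $t\downarrow0$ by dominated convergence. Hence (3.2) implies that $u$ is stationary. □

**Remark 3.5.** If the infimum is not attained, the theorem gives infinitely many stationary points. In the finite case, $(u(x),\nabla u(x))$ stays at distance at least $\delta$ from the set where two labels are active. Hence $u$ remains a weak local minimizer if $g$ is changed, for instance smoothed, within distance $\delta/2$ of that set.

## 4. Minima of finitely many quasiconvex functions

In this section we verify the separation condition for

$$g(x,u,\xi)=f(x,\xi)+g_0(x,u),\qquad f=\min_{1\le j\le N}f_j .$$

Here $g_0$ is any Carathéodory function that is bounded below and satisfies (2.1). It cancels from (3.1) and does not affect the active labels.

**Theorem 4.1.** *Let $f_j\colon\overline\Omega\times\mathbb M\to\mathbb R$ be continuous, bounded below, quasiconvex in $\xi$ and of growth $p$. Suppose that*

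1. *there are $R,c>0$ such that $f_j\ge f_1+c$ for $|\xi|\ge R$ and $j\ge2$;*
2. *$Qf<f$ at every point of $\overline\Omega\times\mathbb M$ where two labels are active.*

*Then there is $\delta>0$ such that, for all admissible data, $\inf_{\mathcal A}\mathcal I$ is approached by weak local minimizers of radius $\delta$, which are also stationary.*

*Proof.* Suppose that $S(1,\infty)$ fails. Then there are $i\ne j$ and sequences $x_n,\xi_n,\xi_n'$ such that

$$f_j(x_n,\xi_n)\le Qf(x_n,\xi_n)+o(1),\qquad f_i(x_n,\xi_n')=f(x_n,\xi_n'),\qquad|\xi_n-\xi_n'|\to0.$$

If $\xi_n$ were unbounded, assumption 1 would force $i=j=1$. So we may assume that $(x_n,\xi_n)\to(x,\xi)$. The function $Qf$ is upper semicontinuous, being an infimum of continuous functions. Hence $f_j\le Qf\le f=f_i$ at $(x,\xi)$. Both labels are active there and $Qf=f$, which contradicts assumption 2. It remains to apply Theorem 3.3. □

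**Remark 4.2.** By (2.2), assumption 2 holds at a point if the directional derivatives satisfy $f'(\xi;H)+f'(\xi;-H)<0$ for some rank-one $H$. In terms of a codifferential, this says that the set $\{w\mid[0,w]\in\overline df\}$ is wider in the direction $H$ than the set $\{v\mid[0,v]\in\underline df\}$. For differentiable phases it suffices that two active phases have different gradients.

**Corollary 4.3.** *Let $f_j\in C^\infty(\mathbb M)$ be bounded below, quasiconvex and of growth $p$. Suppose that $f_j-f_1\to+\infty$ as $|\xi|\to\infty$ for $j\ge2$. Then for almost every $(c_1,\dots,c_N)$ the conclusion of Theorem 4.1 holds for $f=\min_j(f_j+c_j)$.*

*Proof.* By Sard's theorem, for almost every choice of the constants each $c_j-c_i$, $i\neq j$, is a regular value of $f_i-f_j$. Apply Remark 4.2. □

For quadratic phases no condition at infinity is needed.

**Theorem 4.4.** *Let $p=2$, and let $f_j$ be convex polynomials of degree at most two on $\mathbb M$, bounded below. Suppose that for $i\ne j$ the function $f_i-f_j$ and its gradient have no common zero. Then the conclusion of Theorem 4.1 holds.*

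*Proof.* Fix $i\ne j$ and put $e=f_i-f_j$. If the affine map $De$ has no zero, then it is bounded away from zero. If $De(\xi_0)=0$, then $e(\xi_0)\ne0$ and $|e(\xi)-e(\xi_0)|\le C|De(\xi)|^2$. In both cases $|e|+|De|\ge2\kappa$ on $\mathbb M$ for some $\kappa>0$.

Let $f_j(\xi)\le Qf(\xi)+\delta$. By (2.2), for $\operatorname{rank}H\le1$ we have

$$-2\delta\le f_j(\xi+H)+f_i(\xi-H)-2f_j(\xi)\le e(\xi)-\langle De(\xi),H\rangle+C|H|^2.$$

Minimizing over multiples of the coordinate matrices gives $e(\xi)\ge c|De(\xi)|^2-2\delta$.

Take $\delta<\min\{c\kappa^2/4,\kappa/2\}$. If $|De(\xi)|\ge\kappa$, then $e(\xi)\ge c|De(\xi)|^2/2$. Otherwise $|e(\xi)|\ge\kappa$ and $e(\xi)>-\kappa$, so $e(\xi)\ge\kappa$. In both cases $e(\xi)\ge c'(1+|De(\xi)|)$, with $c'>0$ independent of $\xi$ and $\delta$.

For $|\xi'-\xi|\le\delta$ and small $\delta$ it follows that

$$e(\xi')\ge e(\xi)-\delta|De(\xi)|-C\delta^2>0.$$

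Thus $i$ is not active at $\xi'$, and $S(1,\infty)$ holds. □

The geometrically linear theory of phase transitions [17] has $m=d$ and

$$f_j(\xi)=\big\langle\mathbb C_j(\operatorname{sym}\xi-e_j),\operatorname{sym}\xi-e_j\big\rangle+c_j .$$

Here the $e_j$ are symmetric matrices, and the $\mathbb C_j$ are positive definite operators on symmetric matrices.

**Corollary 4.5.** *For these energies let $g_0=0$, $\mathcal A=v_0+W_0^{1,2}(\Omega,\mathbb R^d)$, and let $\mathcal L$ be linear and continuous.*

*(a) If each difference $c_i-c_j$ avoids at most one exceptional value, which is independent of the data, then the infimum is approached by weak local minimizers of a fixed radius.*

*(b) If the $\mathbb C_j$ coincide and the $e_j$ are distinct, there is no exceptional value. Moreover, for every minimizing sequence $v_n$ there are such local minimizers $u_n$ with $\|u_n-v_n\|_{1,2}\to0$.*

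*Proof.* The data are admissible by Korn's inequality. A polynomial of degree at most two has at most one critical value, which gives (a).

In case (b) the differences $f_i-f_j$ are affine and nonconstant, so Theorem 4.4 applies. Theorem 3.3(b) and Hölder's inequality give $\mathcal J(v_n,\chi_{u_n})-\mathcal I(v_n)\to0$. Hence $\mathcal J(v_n,\chi_{u_n})-\mathcal J(u_n,\chi_{u_n})\to0$. By (3.4), $u_n$ minimizes the quadratic functional $\mathcal J(\cdot,\chi_{u_n})$. So the last difference is at least $c\|v_n-u_n\|^2_{1,2}$. □

## 5. Multiwell problems of nonlinear elasticity

In this section we drop the growth condition (2.1). Let $m=d\ge2$, $p\ge d$ and $\gamma>0$. Let $U_1,\dots,U_N$ be distinct symmetric positive definite matrices with equal determinants. This includes the variants of any martensitic transformation, since they are conjugate under rotations.

Let $h\colon\mathbb R\to[0,+\infty]$ be convex and lower semicontinuous, with $h=+\infty$ on $(-\infty,0]$. Put

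$$W_j(F)=|FU_j^{-1}|^p+\gamma\,\frac{|FU_j^{-1}|^d}{\det F}+h(\det F),\qquad W=\min_jW_j,\tag{5.1}$$

with $W_j(F)=+\infty$ for $\det F\le0$.

Each $W_j$ is frame-indifferent. It is a lower semicontinuous convex function of $(F,\det F)$, hence polyconvex [2], and (5.1) is a phase decomposition. For suitable $h$ the minimum set of $W$ is $\bigcup_jSO(d)U_j$. Taking for $h$ the indicator function of a point gives an incompressible material. Wells may be rank-one connected, and then $W$ is not quasiconvex.

**Theorem 5.1.** *There is $r>0$ with the following property. Let $g=W(\nabla u)$ be given by (5.1), let the data be admissible, and let $\mathcal I(v)<\infty$. Then there is $u\in\mathcal A$ such that $\mathcal I(u)\le\mathcal I(v)$, and $\mathcal I(u)\le\mathcal I(w)$ for every $w\in\mathcal A$ satisfying*

$$(1-r)\nabla u^T\nabla u\le\nabla w^T\nabla w\le(1+r)\nabla u^T\nabla u\quad\text{a.e.}\tag{5.2}$$

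Condition (5.2) bounds the incremental strain and leaves rotations free. It admits the variations $u+t\varphi(u)$ for $\varphi\in C_0^1(\mathbb R^d,\mathbb R^d)$ and small $t$, whenever they respect the boundary conditions.

A *shear* is a matrix $H=a\otimes\nu$ with $|\nu|=1$, $|a|\le1$ and $a\perp\nu$. For a shear, $\det(I\pm H)=1$. The next lemma replaces the separation condition.

**Lemma 5.2.** *There are $\delta,r>0$ with the following property. If $W_j(F)<\infty$ and*

$$2W_j(F)\le W(F+FH)+W(F-FH)+2\delta\quad\text{for all shears }H,\tag{5.3}$$

*then $W_j(F')=W(F')$ whenever $(1-r)F^TF\le F'^TF'\le(1+r)F^TF$.*

*Proof.* All constants below are independent of $F$. Fix $i\ne j$ and put

$$\Delta=U_i^{-2}-U_j^{-2},\qquad e(F)=|FU_i^{-1}|^2-|FU_j^{-1}|^2=\operatorname{tr}(F^TF\Delta).$$

The matrix $\Delta$ is nonzero. It is not semidefinite, because $\det U_i=\det U_j$. Hence its range $V$ has dimension at least two. Let $\Pi$ be the orthogonal projection onto $V$, and put $\kappa=|F\Pi|$. Hadamard's inequality, in an orthonormal basis with two vectors in $V$, gives

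$$0<\det F\le\kappa^2|F|^{d-2}.\tag{5.4}$$

Consider the operator $T=\Pi F^TF\Delta$ on $V$. We have $\operatorname{tr}T=e(F)$. Also $|T|\ge c\kappa^2$, since $\Delta$ is invertible on $V$.

Let $\lambda$ be the maximum of $\langle a,T\nu\rangle$ over orthonormal pairs $a,\nu\in V$. It vanishes only if $T$ is a multiple of the identity. Thus $|\operatorname{tr}T|+\lambda$ is a norm of $T$, and

$$|e(F)|+\lambda\ge c\kappa^2.$$

For a maximizing pair and $0<t\le1/2$, put $F_\pm=F\pm tF(a\otimes\nu)$. Then $|F_\pm-F|\le t\kappa$ and

$$e(F_-)\le e(F)-2t\lambda+Ct^2\kappa^2.$$

For $s\in\{p,d\}$ write $w_l(G)=|GU_l^{-1}|^s$. Since $s\ge2$, we have

$$w_j(F_+)+w_j(F_-)-2w_j(F)\le Ct^2\kappa^2|F|^{s-2},\tag{5.5}$$

$$w_i(G)-w_j(G)\le|GU_j^{-1}|^{s-2}e(G)\qquad\text{if }e(G)\le0.\tag{5.6}$$

Suppose first that $|e(F)|\le t^2\kappa^2$. For small $t$ the estimates above give $e(F_-)\le-ct\kappa^2$. Adding (5.5) and (5.6) with $G=F_-$, we obtain

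$$w_j(F_+)+w_i(F_-)-2w_j(F)\le(Ct^2-ct)\kappa^2|F|^{s-2}.$$

Fix $t$ so small that the coefficient is negative for both values of $s$. Since $\det F_\pm=\det F$, inequality (5.4) yields

$$W(F_+)+W(F_-)-2W_j(F)\le-c_1\frac{\kappa^2|F|^{d-2}}{\det F}\le-c_1$$

for some $c_1>0$.

Suppose next that $e(F)\le-t^2\kappa^2$. Then (5.6) with $G=F$ and (5.4) give $W(F)-W_j(F)\le-c_2<0$.

For small $\delta$ both cases contradict (5.3), the second with $H=0$. Therefore $e(F)>t^2\kappa^2$. Let $|\Delta|_*=(\Delta^2)^{1/2}$. For $F'$ as in the statement and small $r$,

$$e(F')\ge e(F)-r\operatorname{tr}(F^TF|\Delta|_*)\ge(t^2-Cr)\kappa^2>0.$$

Hence $W_i(F')\ge W_j(F')$. There are only finitely many pairs $i,j$, so the lemma follows. □

*Proof of Theorem 5.1.* Apply Lemma 3.4 with $\varepsilon_1=\delta$, where $\delta$ is given by Lemma 5.2. We claim that for a.e. $x$ inequality (5.3) holds with $F=\nabla u(x)$ and $j=\chi(x)$. To prove this we use volume-preserving changes of variables.

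Fix a shear $H=a\otimes\nu$ and concentric balls $B'\Subset B\Subset\Omega$. Take $\eta\in C_0^\infty(B)$ with $0\le\eta\le1$ and $\eta=1$ near $\overline{B'}$. Take also a smooth $1$-periodic function $\sigma$ with $|\sigma''|\le1$. Put

$$\psi_n(x)=n^{-2}\eta(x)\sigma(n\langle\nu,x\rangle),\qquad X_n=\langle\nabla\psi_n,\nu\rangle a-\langle\nabla\psi_n,a\rangle\nu.$$

The field $X_n$ is divergence-free and supported in $B$. It satisfies $|X_n|=O(1/n)$ and $|\nabla X_n|\le1+O(1/n)$.

Let $\Psi_n$ be its time-one flow. Then $w_n=u\circ\Psi_n$ belongs to $\mathcal A$, equals $u$ off $B$, and converges weakly to $u$. With $M_n=\nabla\Psi_n\circ\Psi_n^{-1}$ we have

$$\int_BW(\nabla w_n)\,dx=\int_BW(\nabla u(y)M_n(y))\,dy.$$

Here $\det M_n=1$. For large $n$ the matrices $M_n$ are bounded by a constant depending only on $d$. Hence the last integrand is at most $CW(\nabla u)\in L_1(\Omega)$, with $C$ independent of $\eta$ and $\sigma$.

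Near $\overline{B'}$ the flow is $x\mapsto x+n^{-1}\sigma'(n\langle\nu,x\rangle)a$, and it preserves $\langle\nu,x\rangle$. So $M_n(y)=I+\sigma''(n\langle\nu,y\rangle)H$ on $B'$ for large $n$.

Use (3.4) with $w_n$, and with labels $\chi_{w_n}$ on $B$ and $\chi$ off $B$. Let $n\to\infty$, and then let $B'$ increase to $B$. We obtain

$$\int_BW_\chi(\nabla u)\,dx\le\int_B\int_0^1W\big(\nabla u\,(I+\sigma''(\tau)H)\big)\,d\tau\,dx+\delta\mu(B).$$

Let $\sigma''$ converge a.e. to a function that equals $1$ on half of the period and $-1$ on the other half. Then shrink $B$ to Lebesgue points, and let $H$ run through a countable dense set of shears. This proves the claim.

By Lemma 5.2, the label $\chi(x)$ is active at $\nabla w(x)$ a.e. for every $w$ that satisfies (5.2), including $w=u$. Hence (3.4) gives

$$\mathcal I(u)=\mathcal J(u,\chi)\le\mathcal J(w,\chi)=\mathcal I(w),$$

and (3.3) gives $\mathcal I(u)\le\mathcal I(v)$. □

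## 6. Generic solvability of the Euler–Lagrange system

In this section we use an infinite label space. Suppose that for every $R\in\mathbb N$ there is a function $\varpi_R$, with $\varpi_R(s)\to0$ as $s\downarrow0$, such that

$$g(x,u,\xi+H)+g(x,u,\xi-H)-2g(x,u,\xi)\le|H|\varpi_R(|H|)\tag{6.1}$$

for a.e. $x$, all $u$, $|\xi|\le R$ and $|H|\le1$. This holds for $g=f(\xi)+g_0(x,u)$ with $f\in C^1(\mathbb M)$, and it is preserved under finite minima.

Let $C_b^1(\mathbb M)$ be the Banach space of bounded $C^1$ functions with bounded gradient.

**Theorem 6.1.** *There is a dense $G_\delta$ set $\mathcal R\subset C_b^1(\mathbb M)$, depending only on the functions $\varpi_R$, with the following property. Let $g$ be a Carathéodory function, bounded below, that satisfies (2.1) and (6.1), and let $\psi\in\mathcal R$. Then $g+\psi(\xi)$ has a separated phase decomposition.*

*Consequently, for this integrand, any admissible data, any gauge and any minimizing sequence $v_n$, there is a minimizing sequence of stationary points $u_n$ that satisfy (3.2), with $\nabla u_n-\nabla v_n\to0$ in measure.*

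*Proof.* Let $E$ be a coordinate matrix, $t\in\mathbb Q$ and $R,l\in\mathbb N$. Denote by $\mathcal O(E,t,R,l)$ the set of all $\psi$ for which there is $s\in(0,1/l)$ such that

$$\psi(\xi+sE)+\psi(\xi-sE)-2\psi(\xi)<-s\varpi_{R+1}(s)\qquad\text{whenever }\langle\xi,E\rangle=t,\ |\xi|\le R.\tag{6.2}$$

This set is open by compactness. To see that it is dense, add to a given $\psi$ the function $\eta s\cos(\pi(\langle\xi,E\rangle-t)/s)$ with $\eta>0$. Its norm is at most $(1+\pi)\eta$, and it contributes $-4\eta s$ to the left-hand side of (6.2). The contribution of $\psi$ is $o(s)$, uniformly for $|\xi|\le R$. So the sum satisfies (6.2) for small $s$. Let $\mathcal R$ be the intersection of these countably many sets.

Fix $\psi\in\mathcal R$ and put $G=g+\psi$. Enumerate the bounded open coordinate boxes in $\mathbb M$ with rational vertices as $O_1,O_2,\dots$ For $\alpha\in\Lambda=\{0,1\}^{\mathbb N}$ define

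$$F_\alpha=\bigcap_{\alpha_k=1}\overline{O_k}\ \cap\bigcap_{\alpha_k=0}(\mathbb M\setminus O_k).$$

The sets $F_\alpha$ cover $\mathbb M$, and $\{(\alpha,\xi)\mid\xi\in F_\alpha\}$ is closed. Each $F_\alpha$ has at most one point, because for any two distinct points some box contains the first while its closure misses the second.

Put $G_\alpha=G$ for $\xi\in F_\alpha$ and $G_\alpha=+\infty$ otherwise. Each $G_\alpha$ is convex in $\xi$, so this is a phase decomposition.

Fix $k$ and $r$. The boundary $\partial O_k$ lies in a ball $\{|\xi|\le R\}$ and in finitely many hyperplanes $\{\langle\xi,E\rangle=t\}$. For each of these hyperplanes choose $s<\min\{r,1\}$ satisfying (6.2). By (6.1), (2.2) and the continuity of $\psi$, there is $\delta\in(0,1)$ such that

$$Q_rG(x,u,\xi)<G(x,u,\xi)-\delta\qquad\text{if }\operatorname{dist}(\xi,\partial O_k)\le\delta.$$

Thus (3.1) for $G$ implies that $\xi\in F_\alpha$ and $\operatorname{dist}(\xi,\partial O_k)>\delta$. The closed $\delta$-ball about $\xi$ then lies in $O_k$ if $\alpha_k=1$, and outside $\overline{O_k}$ if $\alpha_k=0$. This proves $S(k,r)$, and Theorem 3.3 applies.

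The map that sends $\alpha$ to the point of $F_\alpha$ is uniformly continuous on each compact set $\{\alpha\mid F_\alpha\cap\{|\xi|\le R\}\ne\emptyset\}$. The gradients $\nabla u_n$ and $\nabla v_n$ are bounded in $L_p$. Hence Theorem 3.3(b) gives $\nabla u_n-\nabla v_n\to0$ in measure. □

**Corollary 6.2.** *Let $f\in C^1(\mathbb M)$ satisfy*

$$c|\xi|^p-C\le f(\xi)\le C(1+|\xi|^p),\qquad|Df(\xi)|\le C(1+|\xi|^{p-1})$$

*with $c>0$. Then for every $\psi$ in a dense $G_\delta$ subset of $C_b^1(\mathbb M)$ the system*

$$-\operatorname{div}D(f+\psi)(\nabla u)=b,\qquad u\in v_0+W_0^{1,p}(\Omega,\mathbb R^m),$$

*has a weak solution for every bounded open $\Omega\subset\mathbb R^d$, every $v_0\in W^{1,p}(\Omega,\mathbb R^m)$ and every $b\in W_0^{1,p}(\Omega,\mathbb R^m)^*$. The energies of the solutions approach the infimum.*

*Proof.* Take $\mathcal L(u)=-\langle b,u-v_0\rangle$. The data are admissible and $\mathcal I$ is Gâteaux differentiable, so its stationary points are weak solutions. The set $\mathcal R$ depends only on $f$. □

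The corollary makes no assertion about a prescribed $\psi$, such as $\psi=0$.

## 7. Examples

The first example shows that the label space cannot be replaced by an arbitrary compact space. The second shows that separation cannot be omitted, even for three convex phases.

**Example 1.** Let $m=1$, $d\ge2$, $\mathcal A=W_0^{1,2}(\Omega)$, $\mathcal L=0$ and

$$g(u,\xi)=\min_{|e|=1}|\xi-e|^2+u^2=(|\xi|-1)^2+u^2.$$

Suppose that $u$ is a weak local minimizer. The periodic variations used in Section 3 give $g=Q_rg$ along $u$ for some $r>0$. If $|\xi|<1$, then (2.2) with a small nonzero $H\perp\xi$ gives $Q_rg<g$. Hence $|\nabla u|\ge1$ a.e.

On the set $\{|\xi|\ge1\}$ the gradient of $g$ agrees with that of the convex integrand $\max\{|\xi|-1,0\}^2+u^2$. Thus $u$ is a critical point of the corresponding convex functional, whose only minimizer is zero. This contradicts $|\nabla u|\ge1$.

So there is no weak local minimizer. By Theorem 4.4, weak local minimizers exist as soon as the sphere is replaced by any nonempty finite subset of it.

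**Example 2.** Let $d=1$, $m=2$, $\Omega=(0,1)$, $\mathcal A=W_0^{1,2}(\Omega,\mathbb R^2)$ and $\mathcal L=0$. Put $\theta(x)=\sum_k2^{-k/2}x_k$, where $x_k$ are the binary digits of $x$. Any set of positive measure contains, for all large $k$, two points that differ only in the $k$-th digit. Hence $\theta$ is not Lipschitz continuous on any such set.

Let $T(x)$ be a fixed equilateral triangle centred at the origin, rotated through the angle $\theta(x)$. Denote its sides by $T_1(x),T_2(x),T_3(x)$, and put

$$g(x,u,\xi)=\min_j\operatorname{dist}^2(\xi,T_j(x))+|u|^2.$$

Suppose that $u$ is stationary. Let $\zeta(x)$ be the gradient at $u'(x)$ of $\operatorname{dist}^2(\cdot,T_j(x))$ for $j=\chi_u(x)$. Since $\mathcal I\le\mathcal J(\cdot,\chi_u)$, with equality at $u$, we have $\zeta'=2u$. In particular $\zeta\in C^1$.

If $u'(x)$ lies in the interior of $T(x)$, then $\zeta(x)$ is nonzero and normal to a side of $T(x)$. The angle of $\zeta$ is locally Lipschitz continuous where $\zeta\ne0$. By the choice of $\theta$, this situation occurs only on a null set.

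At all other points, $\zeta(x)$ is the gradient of the convex function $\operatorname{dist}^2(\cdot,T(x))$ at $u'(x)$. Thus $u$ minimizes

$$\int_0^1\big(\operatorname{dist}^2(u',T(x))+|u|^2\big)\,dx,$$

and so $u=0$. But then $u'(x)$ is an interior point of $T(x)$ for every $x$, which is a contradiction. This coercive problem has no stationary point.
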